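\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}

\title{Detecting a vanishing mean in finite expected time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how fast the mean of observations in the Euclidean unit ball may vanish if an anytime valid test is to reject in finite expected time. We use the alternatives of Durand and Wintenberger: outside a random set of times of finite expected size, the average conditional mean has norm at least $m_n$ and the average conditional second moment is at most $v_n$. Their guarantees need $m_n$ of order $\sqrt{\log(n)/n}$ when $v_n=1$, and never go below the order $\log(n)/n$. We close the remaining logarithmic gaps by lower bounds for all nonrandomized tests and one matching test martingale, with guarantees free of the dimension. If $v_n=1$, $m_n\to0$ and $nm_n^2$ is nondecreasing, a finite expected time is achievable if and only if $\liminf nm_n^2/\log\log n>0$. If $v_n=1/n$ and $m_n=c\log(n)/(n\log\log n)$, the condition is $c>1$. If $v_n=\log(n)/n$ and $m_n=c\log(n)/n$, it is $c>\e-1$. When $nv_n$ grows like a power of $n$, we also find the exact cost of the exceptional times and, for a range of polynomial means, the optimal expected rejection time as the level tends to zero.
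\end{abstract}

\section{Introduction}
An anytime valid test monitors a stream $X_1,X_2,\dots$ and may reject the null $\cH_0$ after any observation. In this paper a \emph{test} is a nonrandomized stopping rule $\tau$, based on the observations, such that for some level $\alpha\in(0,1)$,
\begin{equation}\label{eq:level}
\PP(\tau<+\infty)\le\alpha\quad\text{under }\cH_0 .
\end{equation}
Under the alternative, one would like the test to stop after a number of observations that is finite on average:
\begin{equation}\label{eq:finite}
\EE[\tau]<+\infty .
\end{equation}
The usual way to obtain \eqref{eq:level} is to bet against the null. If the wealth $(W_n)$ is a \emph{test martingale}, that is, a nonnegative martingale under $\cH_0$ with $W_0=1$, then Ville's inequality \cite{Ville} shows that
\begin{equation}\label{eq:tau}
\tau_\alpha:=\inf\{n:W_n\ge1/\alpha\}
\end{equation}
has level $\alpha$. Durand and Wintenberger \cite{DW} proved that several betting tests satisfy \eqref{eq:finite} even when the mean of the data tends to zero. We determine how far their alternatives can be enlarged before every test fails \eqref{eq:finite}.

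\subsection{Related works}
For i.i.d.\ data, expected rejection times are well understood. Farrell \cite{Farrell} found an iterated logarithm penalty for alternatives close to the null; see also \cite{RS}. Agrawal, Ram and Ramdas \cite{ARR} extended it to nonparametric hypotheses, and Orabona \cite{Orabona} obtained its sharp minimax form for bounded means. Optimal constants as $\alpha\to0$ are studied in \cite{ARR,DS}, and multivariate bets in \cite{AMZ}. Forr\'e \cite{Forre} relates the type II error of test supermartingales for simple hypotheses to the Chernoff--Stein exponent. In the i.i.d.\ bounded model, every fixed nonzero mean is detected in finite expected time, so our question does not arise.

To our knowledge, the best results on \eqref{eq:finite} for means that vanish along the stream are those of \cite{DW}, which build on \cite{SR}. The negative results of \cite[Propositions 2.3 and 2.5]{DW} concern two particular families of supermartingales, at the rates $1/\sqrt n$ and $1/n$. Logarithmic factors separate these rates from the positive results.

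Several of our tools are adapted from earlier work. The search over scales in Proposition~\ref{prop:cost} follows the idea of \cite{Farrell}. Our test combines a mixture in the manner of Robbins \cite{Robbins}, the separation of direction and size of \cite{CO,SR}, and stakes that depend on a running maximum, as in Az\'ema--Yor martingales \cite{AY}. Controlling the norm of a martingale by a regret inequality is an idea developed in \cite{RaS}. Lemma~\ref{lem:cosh} is a variant of inequalities of Freedman \cite{Freedman} and Pinelis \cite{Pinelis}, and Theorem~\ref{thm:mean} uses a multiscale form of the good-$\lambda$ method \cite{Burkholder}. The extremal problem behind the constant \eqref{eq:K} is due to Strassen \cite{Strassen}.

\subsection{Time-varying alternatives}
Let $(X_t)_{t\ge1}$ be adapted to a filtration $(\cF_t)$, with values in $\mathbb R^d$ and Euclidean norm $\norm{X_t}\le1$. Write $\EE_{t-1}=\EE[\,\cdot\mid\cF_{t-1}]$. The null $\cH_0$ states that $\EE_{t-1}[X_t]=0$ for all $t$. Set
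\[
\mu_n:=\frac1n\sum_{t=1}^n\EE_{t-1}[X_t],\qquad \nu_n:=\frac1n\sum_{t=1}^n\EE_{t-1}\norm{X_t}^2 .
\]
Given positive sequences $(m_n)$ and $(v_n)$, call a time $n$ \emph{regular} if $\norm{\mu_n}\ge m_n$ and $\nu_n\le v_n$, and \emph{exceptional} otherwise. With $N$ the total number of exceptional times, the alternative is
\[
\cH_2:\quad \varrho:=\EE[N]=\sum_{n\ge1}\PP(\norm{\mu_n}<m_n\text{ or }\nu_n>v_n)<+\infty .
\]
This is the hypothesis $\cH_{2,2}$ of \cite{DW}, and it reduces to their $\cH_1$ when $v_n=1$. We describe it through the cumulated signal and the second moment budget,
\[
A_n:=nm_n,\qquad V_n:=nv_n .
\]
Formulas for these sequences are meant for large $n$, since changing finitely many terms changes $N$ by a bounded amount.

\begin{definition}
The alternative $\cH_2$ is \emph{detectable in finite mean} if some test satisfies \eqref{eq:finite} for every process in $\cH_2$. A test \emph{has slope $K$} if there is a constant $C$ such that $\EE[\tau]\le K\varrho+C$ for every process in $\cH_2$.
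\end{definition}

The bounds of \cite[Theorems 2.7--2.9]{DW} are of this form, with slope $1$ when the regret is controlled. They require both $A_n$ and $A_n^2/V_n$ to be at least of order $\log n$.

\subsection{Deriving the detection boundaries}
There are two obstructions to \eqref{eq:finite}. The first is that noise can hide the signal until time $n$ with a probability that is not summable. This determines the boundary for the slowly growing budgets of Table~\ref{tab}. Here and below,
\[
h(z):=(1+z)\log(1+z)-z,\qquad \phi(\lambda):=\e^\lambda-1-\lambda .
\]

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
&Budget $V_n$&Signal $A_n$&Detectable in finite mean iff\\
\hline
1&$v(\log n)^\beta$, $0\le\beta<1$&$c\log n/\log\log n$&$c>1/(1-\beta)$\\
2&$v\log n$&$c\log n$&$v\,h(c/v)>1$\\
3&$v(\log n)^\beta$, $\beta>1$&$\sqrt{cV_n\log n}$&$c>8\beta/(1+\beta)^2$\\
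4&$v\exp((\log n)^\beta)$, $0<\beta<1$&$\sqrt{cV_n(\log n)^{1-\beta}}$, $c\ne8/\beta$&$c>8/\beta$\\
\hline
\end{tabular}
\caption{Boundaries for slowly growing budgets, for $c,v>0$ and any $d\ge1$ (Corollary~\ref{cor:table}).}
\label{tab}
\end{table}

The second obstruction is that the test does not know when the exceptional period ends, and must share its level among all time scales. This determines the boundary for $V_n=vn^\beta$ with $0<\beta\le1$ (and $v\le1$ if $\beta=1$). Suppose that $A_n^2/V_n$ is nondecreasing and $o(n)$, and let $c:=\liminf A_n^2/(V_n\log\log n)$. We prove that $\cH_2$ is detectable in finite mean if and only if $c>0$, and that the infimum of the achievable slopes is then
\begin{equation}\label{eq:K}
K^*(c):=\exp\Big(\frac1\beta\Big(\frac8c-4\Big)_+\Big).
\end{equation}
We set $K^*(0)=+\infty$ and $K^*(+\infty)=1$.

One test, which uses no knowledge of $(m_n,v_n)$, attains all of these boundaries. Section~\ref{sec:main} states the results and Section~\ref{sec:ext} extends them to a one-sided null. The longer proofs are in the appendix.

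\section{Bounded mean testing in finite expected time}\label{sec:main}
We use the notation
\[
S_n:=\sum_{t\le n}X_t,\qquad [S]_n:=\sum_{t\le n}\norm{X_t}^2,\qquad U_n:=n\nu_n .
\]
The noise is described by two martingales and their running maximum,
\[
M_n:=S_n-n\mu_n,\qquad M_n':=[S]_n-U_n,\qquad Z_n:=\max_{t\le n}\big(\norm{M_t}\vee|M_t'|\big).
\]
Every regular time $t\le n$ satisfies
\begin{equation}\label{eq:regular}
\norm{S_t}\ge A_t-\norm{M_t}\ge A_t-Z_n,\qquad [S]_t\le V_t+|M'_t|\le V_t+Z_n .
\end{equation}
In all upper bounds, the constants depend neither on the process nor on $d$.

\subsection{Definition of the test martingale}
The direction of the bet, the gain along it and the record gain are
\[
\eta_t:=\frac{S_{t-1}}{\sqrt{1+[S]_{t-1}+\norm{S_{t-1}}^2}},\qquad G_n:=\sum_{t\le n}\eta_t^\top X_t,\qquad G_n^*:=\max_{0\le t\le n}G_t .
\]
The size of the bet decreases as the record gain grows. Let $(f_i,q_i)_{i\ge1}$ enumerate the pairs in which $q$ is a positive integer and $f:[0,\infty)\to[0,\infty)$ is a nonincreasing right-continuous step function with rational values and finitely many jumps, all at rational points. For $i,j,k\ge1$, let
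\[
g_{ijk}(y):=\tfrac12\wedge\Big(j\,\e^{-k/q_i}f_i\big(\e^{-k/q_i}y\big)\Big),\qquad
\omega_k:=\frac{\log2}{\log(k+1)}-\frac{\log2}{\log(k+2)} .
\]
Then $\sum_k\omega_k=1$ and $\log(1/\omega_k)\sim\log k$. Define
\begin{equation}\label{eq:W}
L_n^{ijk}:=\prod_{t=1}^n\big(1+g_{ijk}(G^*_{t-1})\,\eta_t^\top X_t\big),\qquad
W_n:=\sum_{i,j,k\ge1}\omega_i\omega_j\omega_kL_n^{ijk}.
\end{equation}
From now on, $\tau_\alpha$ is the rejection time \eqref{eq:tau} of this process.

\begin{proposition}\label{prop:valid}
The process $(W_n)$ is a test martingale for $\cH_0$. Moreover, on every path,
\begin{equation}\label{eq:gain}
G_n\ge\norm{S_n}-1-2\sqrt{[S]_n}.
\end{equation}
\end{proposition}
\begin{proof}
Each factor in \eqref{eq:W} lies in $[1/2,3/2]$ and has conditional mean $1$ under $\cH_0$. For \eqref{eq:gain}, put $R_t:=(1+[S]_t+\norm{S_t}^2)^{1/2}$ and note that $R_{t-1}^2\ge[S]_t$. Then
\[
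R_t-R_{t-1}\le\frac{R_t^2-R_{t-1}^2}{2R_{t-1}}=\eta_t^\top X_t+\frac{\norm{X_t}^2}{R_{t-1}}\le\eta_t^\top X_t+2\big(\sqrt{[S]_t}-\sqrt{[S]_{t-1}}\big).
\]
It remains to sum over $t$.
\end{proof}

\subsection{Lower bounds for arbitrary tests}\label{sec:lower}
Our examples are real valued and use their natural filtration. Placing them on a coordinate axis gives examples in every dimension. The first one quantifies the probability that noise hides the signal.

\begin{proposition}\label{prop:tail}
Let $(a_t)$ and $(w_t)$ be positive sequences with $a_t+w_t\le1$, $\sum_ta_t^2<+\infty$ and $w_th(a_t/w_t)\to0$. There is a law $\QQ$ of independent variables in $[-1,1]$, with means $a_t$ and second moments $w_t+a_t(a_t+w_t)$, such that every test $\tau$ satisfies
\[
\liminf_{n\to\infty}\e^{I_n}\,\QQ(\tau>n)>0,\qquad\text{where } I_n:=\sum_{t\le n}w_t\,h(a_t/w_t).
\]
\end{proposition}

The second one quantifies the cost of the exceptional times, for polynomial budgets.

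\begin{assumption}\label{ass:poly}
$V_n=vn^\beta$ with $0<\beta\le1$ and $v>0$, and $v\le1$ if $\beta=1$.
\end{assumption}

\begin{proposition}\label{prop:cost}
Under Assumption~\ref{ass:poly}, suppose that $H_n:=A_n^2/V_n$ is eventually nondecreasing and $H_n=o(n)$. Let $c:=\liminf H_n/\log\log n\in[0,+\infty]$.
\begin{enumerate}
\item No test has a slope $K<K^*(c)$.
\item If $c=0$, every test has infinite expectation under some process in $\cH_2$.
\end{enumerate}
\end{proposition}

\subsection{General power guarantees}\label{sec:general}
The upper bounds have a deterministic part and a stochastic part. The deterministic part shows that the wealth collects evidence from several points of the path. Call $(u_l,x_l)_{1\le l\le p}$ a \emph{concave profile} if $0=u_0<u_1<\dots<u_p$, $0=x_0<x_1<\dots<x_p$, and the ratios $(x_l-x_{l-1})/(u_l-u_{l-1})$ are nonincreasing. Its \emph{energy} is
\[
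\cE:=\sum_{l=1}^p\frac{(x_l-x_{l-1})^2}{2(u_l-u_{l-1})}.
\]

\begin{theorem}\label{thm:path}
For every concave profile and $\epsilon>0$, there is $C>0$ with the following property. Let $A,V>0$ satisfy $V\ge CA$ and $A^2\ge CV$. If for each $l$ there is a time $t_l\le n$ with $\norm{S_{t_l}}\ge x_lA$ and $[S]_{t_l}\le u_lV$, then
\[
\max_{t\le n}\log W_t\ge(\cE-\epsilon)\frac{A^2}{V}-(1+\epsilon)\log\log A .
\]
\end{theorem}

Near the boundary, the probabilities that the noise exceeds the signal at time $n$ need not be summable. We therefore control the noise at the rejection time itself. The next assumption describes the noise levels $\sx$ for which we can do so.

\begin{assumption}\label{ass:noise}
The functions $\sx$ and $\sV$ are positive and nondecreasing on a half-line, and $V_n=\sV(\log n)$. There is $\Delta\ge1$ such that, for every $r>0$, one can find $j_0$ and a positive nonincreasing sequence $(\lambda_j)_{j>j_0}$ for which $x_j:=\sx(j\Delta)$ and $u_j:=\sV(j\Delta+r)$ satisfy
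\begin{equation}\label{eq:noise}
\lambda_j(x_j-x_{j-1}-2)-\phi(\lambda_j)(u_j-u_{j-1})\ge\Delta+\log4,\qquad j>j_0 .
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:mean}
Suppose that Assumption~\ref{ass:noise} and $\cH_2$ hold. Let $\tau$ be a stopping time and $(B_n)$ be events such that $\sum_n\PP(B_n)\le K\varrho$ and
\[
\{\tau>n\}\subset B_n\cup\{Z_n\ge\sx(\log n)\}\qquad\text{for all }n\ge n_0 .
\]
Then, for every $\delta\in(0,1)$, we have $(1-\delta)\EE[\tau]\le n_0+(K+\delta)\varrho+C$, where $C$ depends only on $\delta$, $\sx$, $\sV$ and $(v_n)$.
\end{theorem}

\subsection{Explicit boundaries}\label{sec:explicit}
\subsubsection{Polynomial budgets}
\begin{theorem}\label{thm:poly}
In the setting of Proposition~\ref{prop:cost}, $\cH_2$ is detectable in finite mean if and only if $c>0$. In that case, for every $\alpha\in(0,1)$, the test $\tau_\alpha$ has every slope $K>K^*(c)$, and no test has a slope $K<K^*(c)$.
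\end{theorem}

For $\beta=1$ and $c\le2$, the number $1-1/K^*(c)$ appears in \cite{Strassen}. It is the upper limit of the frequency with which a centered random walk of unit variance exceeds $\sqrt{cn\log\log n}$. Theorem~\ref{thm:poly} shows that this constant also governs the optimal expected rejection time, for dependent vector data.

\subsubsection{Slowly growing budgets}
\begin{theorem}\label{thm:slow}
Let $A_n=\sA(\log n)$ and $V_n=\sV(\log n)$, where $\sA$ and $\sV$ are positive $C^1$ functions on a half-line with positive derivatives. Suppose that $\sA'(s+r)/\sA'(s)\to1$ and $\sV'(s+r)/\sV'(s)\to1$ as $s\to\infty$, locally uniformly in $r$. Put
\[
\iota(s):=\sV'(s)\,h\big(\sA'(s)/\sV'(s)\big).
\]
\begin{enumerate}
\item If $\iota(s)\le1$ for all large $s$, there is one process in $\cH_2$, with independent observations, under which every test has infinite expectation.
\item If $\iota(s)\to\kappa\in(1,+\infty)$, $\sA'/\sV'$ is eventually nonincreasing and $A_n^2/(V_n\log\log A_n)\to+\infty$, then $\tau_\alpha$ has every slope $K>1$, for every $\alpha\in(0,1)$.
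\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:table}
The four equivalences of Table~\ref{tab} hold. When the condition in the last column is met, $\tau_\alpha$ has every slope $K>1$, for every $\alpha\in(0,1)$. Otherwise, there is one process in $\cH_2$, with independent observations, under which every test has infinite expectation.
\end{corollary}

\subsubsection{Small levels}
The same test is asymptotically optimal for a range of polynomial signals above the boundary.

\begin{theorem}\label{thm:level}
Under Assumption~\ref{ass:poly}, let $A_n=mn^\gamma$ with $m>0$ and $\beta/2<\gamma<\beta$. Put
\[
\Gamma:=\frac{m^2\gamma^2}{2v\beta(2\gamma-\beta)},\qquad n_\alpha:=\Big(\frac{\log(1/\alpha)}{\Gamma}\Big)^{1/(2\gamma-\beta)} .
\]
\begin{enumerate}
\item For every $\epsilon>0$ there is $C$ such that $\EE[\tau_\alpha]\le(1+\epsilon)n_\alpha+C(1+\varrho)$ under $\cH_2$, for all $\alpha\in(0,1)$.
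\item There is a process in $\cH_2$ under which every family $(\tau'_\alpha)$ of tests with levels $\alpha$ satisfies $\liminf_{\alpha\to0}\EE[\tau'_\alpha]/n_\alpha\ge1$.
\end{enumerate}
\end{theorem}

\subsubsection{Comparison with the earlier bounds}
Without a second moment constraint ($v_n=1$), the rate $\sqrt{\log(n)/n}$ of \cite{DW} improves to any positive multiple of $\sqrt{\log\log(n)/n}$. For $m_n=\sqrt{c\log\log(n)/n}$ with $c<2$, slope $1$ is impossible. This range is thus out of reach of any argument that bounds $\PP(\tau>n)$ by the probability that $n$ is exceptional plus a fixed summable term, as is done in \cite{DW}.

For $v_n=v/n$, the rate $\log(n)/n$ improves by exactly a factor of order $\log\log n$, and the critical constant does not depend on $v$. For $v_n=v\log(n)/n$, no test improves on the order $\log(n)/n$. When $v=1$, the critical constant solves $h(c)=1$, which gives $c=\e-1$.

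It is suggested in \cite[Section 2.4]{DW} that larger alternatives come with a worse dependence on $d$. Our bounds show that, in Euclidean norm, the boundaries are attained with no such dependence.

Finally, Theorem~\ref{thm:level} covers $m_n=mn^{-a}$ and $v_n=vn^{-2b}$ with $b\ge0$ and $a-1/2<b<a/2$. The growth constant obtained in \cite{DW} for Online Newton Step in this range is $m^2/(16v)$. The optimal constant $\Gamma$ is more than eight times larger, and the ratio is unbounded as $\gamma\downarrow\beta/2$.

\section{Extension to a composite null}\label{sec:ext}
Let $d=1$ and consider the null $\cH_0^-$, which states that $\EE_{t-1}[X_t]\le0$ for all $t$. Call $n$ regular if $\mu_n\ge m_n$ and $\nu_n\le v_n$. All the results of Section~\ref{sec:explicit} remain true if we take $\eta_t=1$ in \eqref{eq:W}. Indeed, $(W_n)$ is then a supermartingale under $\cH_0^-$ and $G_n=S_n$, so the upper bounds hold with $S_n$ in place of $\norm{S_n}$. The lower bounds use only centered null laws and alternatives whose cumulated mean is eventually positive.

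This applies to the comparison of forecasters in \cite[Section 4.2]{DW}, where $X_t\in[-1,1]$ is a difference of losses. Suppose that, outside the exceptional times, the cumulated conditional gap is at least $c\log n$ and the cumulated second moment is at most $v\log n$. A test based on the loss differences can reject in finite expected time for all such processes if and only if $(c+v)\log(1+c/v)>1+c$.

\section{Conclusion}
We located the point at which a finite expected rejection time becomes impossible for the alternatives of \cite{DW}, with bounded, polylogarithmic and polynomial budgets. Some cases remain. We do not decide the critical value in row~4 of Table~\ref{tab}, and budgets just below the polynomial scale, such as $n^{1/\log\log n}$, are not settled by our theorems. The additive constants are not explicit, and the mixture \eqref{eq:W} was not designed for fast computation. It chooses a direction and then a size, but not by gradient ascent and Online Newton Step, so it does not answer the question of \cite{DW} about that particular strategy.

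\appendix
\section{Proofs of Section~\ref{sec:main}}
\subsection{Preliminary results}

\begin{lemma}\label{lem:cosh}
Let $\lambda>0$ and let $T$ be a stopping time. On $\{T<\infty\}$, the process
\[
\cosh\big(\lambda\norm{M_{T+n}-M_T}\big)\exp\big(-\phi(\lambda)(U_{T+n}-U_T)\big),\qquad n\ge0,
\]
is an $(\cF_{T+n})$-supermartingale. Consequently, $\PP(\norm{M_n}\ge x,\ U_n\le u)\le2\e^{-uh(x/u)}$ for $x,u>0$. The same statements hold for $M'$.
\end{lemma}
\begin{proof}
Let $F(y):=\cosh(\lambda\norm y)$. The eigenvalues of its Hessian are $\lambda^2F(y)$ and $\lambda\sinh(\lambda\norm y)/\norm y\le\lambda^2F(y)$. If $\norm Y\le1$ and $s\ge0$, then $F(y+sY)\le\e^{\lambda s}F(y)$. Since $\lambda^2\int_0^1(1-s)\e^{\lambda s}ds=\phi(\lambda)$, Taylor's formula gives
\[
F(y+Y)\le F(y)\big(1+\nabla\log F(y)^\top Y+\phi(\lambda)\norm Y^2\big).
\]
Take $Y=X_t$, $a=\EE_{t-1}[Y]$ and $y=z-a$, where $z$ is $\cF_{t-1}$-measurable. As $\log F$ is convex,
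\[
\EE_{t-1}F(z+Y-a)\le F(y)\,\e^{\nabla\log F(y)^\top a}\,\e^{\phi(\lambda)\EE_{t-1}\norm Y^2}\le F(z)\,\e^{\phi(\lambda)(U_t-U_{t-1})}.
\]
Since $U$ is predictable, this is the supermartingale property. Markov's inequality with $T=0$ and $\lambda=\log(1+x/u)$ gives the tail bound. For $M'$, take $Y=\norm{X_t}^2$ and use $Y^2\le\norm{X_t}^2$.
\end{proof}

\begin{lemma}\label{lem:atom}
Let $\tau$ be a test and let $\PP_0$ be a null law under which each $X_t$ takes finitely many values. For every $\epsilon>0$, there are arbitrarily large $k$ and an event $F=\{X_1=y_1,\dots,X_k=y_k\}$ with $\PP_0(F)>0$ and $\PP_0(\tau<\infty\mid F)\le\epsilon$.
\end{lemma}
\begin{proof}
By L\'evy's zero--one law, $\PP_0(\tau<\infty\mid X_1,\dots,X_k)\to0$ almost surely on $\{\tau=\infty\}$. This event has probability at least $1-\alpha>0$.
\end{proof}

We also use two known facts. The first is Feige's inequality \cite[Theorem 1]{Feige}: if $Y_1,\dots,Y_n$ are independent and nonnegative with means at most $1$, then
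\begin{equation}\label{eq:feige}
\PP\Big(\sum_t(Y_t-\EE Y_t)<1\Big)\ge\frac1{13}.
\end{equation}
The second follows from a Taylor expansion: if a random sign $\varsigma$ has mean $\xi\in[0,1/2]$, then
\begin{equation}\label{eq:sign}
\EE\log(1+\xi\varsigma)=\xi^2/2+O(\xi^4),\qquad \operatorname{Var}\log(1+\xi\varsigma)=O(\xi^2).
\end{equation}

\subsection{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Put $b_t:=a_t+w_t$. Under $\PP_0$ and $\QQ$, let the $X_t$ be independent with values in $\{-1,b_t\}$ and
\[
\PP_0(X_t=-1)=\frac{b_t}{1+b_t},\qquad \QQ(X_t=-1)=\frac{w_t}{1+b_t}.
\]
Then $\PP_0$ is a null law and $\QQ$ has the stated moments. The log-likelihood ratio of $X_t$, of $\QQ$ against $\PP_0$, is
\[
\ell_t=\log(1+a_t)-Y_t,\qquad Y_t:=\ind_{\{X_t=-1\}}\log\frac{(1+a_t)b_t}{w_t}\ge0 .
\]
Its mean under $\PP_0$ satisfies
\[
-\EE_0[\ell_t]=\frac{w_th(a_t/w_t)+a_t-\log(1+a_t)}{1+b_t}\le w_th(a_t/w_t)+a_t^2 .
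\]
In particular $\EE_0[Y_t]\to0$. Take $k$ and $F$ from Lemma~\ref{lem:atom} with $\epsilon=1/26$, and with $k$ so large that $\EE_0[Y_t]\le1$ for $t>k$. For $n>k$, inequality \eqref{eq:feige} shows that the event
\[
\Big\{\sum_{k<t\le n}\ell_t\ge-I_n-1-\sum_{t\ge1}a_t^2\Big\}
\]
has $\PP_0$-probability at least $1/13$. This event is independent of $F$, so its intersection with $\{\tau>n\}$ has probability at least $1/26$ given $F$. Changing measure,
\[
\QQ(\tau>n)\ge\frac{\QQ(F)}{26}\exp\Big(-I_n-1-\sum_{t\ge1}a_t^2\Big).
\]
Since $\QQ(F)>0$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Write $V_t=vt^\beta$ for all real $t\ge0$, and let $\sigma_t^2:=1\wedge(V_t-V_{t-1})$ for integers $t\ge1$. The sequence $(\sigma_t)$ is nonincreasing, and $\sigma_t^2=V_t-V_{t-1}$ for large $t$. Since $t\sigma_t$ is of order $\sqrt{tV_t}$ and $H_t=o(t)$, we have $A_t=o(t\sigma_t)$. Let $\PP_j$ be the null law of independent symmetric variables with $|X_1|=\sigma_1/j$ and $|X_t|=\sigma_t$ for $t\ge2$.

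\medskip\noindent\emph{Claim.} Fix a test $\tau$, $j\ge1$, $0<K<K^*(c)$ and $\epsilon>0$. For arbitrarily large $n$, there is a law $\QQ$ of independent variables, with the same absolute values as under $\PP_j$, such that $\QQ(\tau>Kn)\ge1-2\epsilon$ and
\begin{equation}\label{eq:drift}
\sum_{s=2}^t\EE_\QQ[X_s]\ge A_t+1\qquad\text{for all }t\ge n .
\end{equation}

Under such a law, $\varrho\le n$ and $\EE[\tau]\ge(1-2\epsilon)Kn$. This proves Assertion~1.

If $c=0$, apply the claim for each $j$ with $K=2^{j+1}$ and $\epsilon=1/4$. We obtain $n_j$ and $\QQ_j$ with $\EE_{\QQ_j}[\tau]\ge2^jn_j$. Consider the mixture $\sum_jp_j\QQ_j$, with $p_j$ proportional to $2^{-j}/n_j$. The value $|X_1|$ reveals $j$, so the conditional moments from time $2$ on are those of $\QQ_j$. The first observation has mean at least $-1$ and second moment at most $\sigma_1^2$. By \eqref{eq:drift}, $\varrho\le\sum_jp_jn_j<\infty$, whereas $\EE[\tau]\ge\sum_jp_j2^jn_j=\infty$. This proves Assertion~2.

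\medskip\noindent\emph{Proof of the claim.}
Take $k$ and $F$ from Lemma~\ref{lem:atom}, and let $\PP':=\PP_j(\cdot\mid F)$. Under $\QQ$, the first $k$ observations are those prescribed by $F$, and $X_t=\sigma_t$ for $t>Kn$. On $(k,Kn]$ we shall choose nonnegative means. For any fixed $K'>K$ and large $n$, inequality \eqref{eq:drift} then holds for $t\ge K'n$, because its left side is at least $(1-K/K')t\sigma_t-k$.

If $K<1$, take $K'=1$ and zero means on $(k,Kn]$. Then $\QQ(\tau\le Kn)=\PP'(\tau\le Kn)\le\epsilon$, as required.

If $K\ge1$, the inequality $K<K^*(c)$ gives $c(\frac12+\frac\beta8\log K)<1$. Choose $c<c_1<c_2$ and $\delta\in(0,1)$ such that
\[
\theta:=c_2\Big(\frac1{2(1-\delta^\beta)}+\frac\beta8\log K\Big)<1,
\]
and choose an integer $R>K/\delta$. Let $T\to\infty$ along integers with $H_T\le c_1\log\log T$, and put $H:=c_2\log\log T$. For large $T$, the interval $[\sqrt T,T/(2K)]$ contains at least $\log T/(3\log R)$ powers $n$ of $R$. Their windows $(\delta n,Kn]$ are disjoint, so one of these powers satisfies
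\begin{equation}\label{eq:window}
\PP'(\delta n<\tau\le Kn)\le\frac{3\log R}{\log T}.
\end{equation}

Fix this $n$. Let $D$ be the continuous function that vanishes on $[0,V_{\delta n}]$, is affine on $[V_{\delta n},V_n]$ and equals $\sqrt{Hu}$ for $u\ge V_n$. Put $a_t:=D(V_t)-D(V_{t-1})$ and $\xi_t:=a_t/\sigma_t$. Then $\sup_t\xi_t=O(\sqrt{H/V_n})\to0$. Give $X_t$ the mean $a_t$ for $k<t\le Kn$. Since $a_t\le\sigma_t$, the left side of \eqref{eq:drift} is at least $\sqrt{HV_t}-k$ for $t\ge n$. For $n\le t\le T$ and large $T$, this exceeds $A_t+1$, because $H_t\le H_T\le(c_1/c_2)H$. The times $t>T$ are covered by taking $K'=2K$. Hence \eqref{eq:drift} holds.

Up to time $Kn$, the log-likelihood ratio of $\QQ$ against $\PP'$ is $\ell=\sum_{\delta n<t\le Kn}\log(1+\xi_tX_t/\sigma_t)$. By the Cauchy--Schwarz inequality,
\[
\frac12\sum_{t\le Kn}\xi_t^2\le\frac12\int_0^{V_{Kn}}D'(u)^2\,du=\theta\log\log T .
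\]
Fix $\theta'\in(\theta,1)$. By \eqref{eq:sign} and Chebyshev's inequality, $\QQ(\ell>\theta'\log\log T)\to0$. The laws $\QQ$ and $\PP'$ agree up to time $\delta n$, so \eqref{eq:window} gives
\[
\QQ(\tau\le Kn)\le\epsilon+o(1)+(\log T)^{\theta'}\,\frac{3\log R}{\log T},
\]
which is at most $2\epsilon$ for large $T$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Let $\lambda_l:=(x_l-x_{l-1})/(u_l-u_{l-1})$, so that
\[
\sum_l\lambda_l(x_l-x_{l-1})=\sum_l\lambda_l^2(u_l-u_{l-1})=2\cE .
\]
By continuity, we can choose rationals $0=x'_0<\dots<x'_p$ with $x'_l<x_l$ for $l\ge1$, rationals $\lambda'_1\ge\dots\ge\lambda'_p>0$, an integer $q\ge1$ and $\delta\in(0,1/2)$ such that
\begin{equation}\label{eq:approx}
(1-\delta)\sum_l\lambda'_l(x'_l-x'_{l-1})-\frac{\e^{2/q}}{2(1-\delta)}\sum_l\lambda_l'^2(u_l-u_{l-1})\ge\cE-\frac\epsilon2 .
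\end{equation}
Let $i$ be the index of the pair $(\sum_l\lambda'_l\ind_{[x'_{l-1},x'_l)},q)$, and set
\[
j:=\lfloor A^2/V\rfloor,\qquad k:=\lfloor q\log A\rfloor,\qquad \bar A:=\e^{k/q}\in(\e^{-1/q}A,A],\qquad b:=j/\bar A\le\e^{1/q}A/V .
\]
The hypotheses imply $A\ge C^2$. For $C$ large, we thus have $j,k\ge1$, $j\ge(1-\delta)A^2/V$ and $b\lambda'_1\le\delta$. By \eqref{eq:gain}, we also have
\[
G_{t_l}\ge x_lA-1-2\sqrt{u_lV}\ge x'_l\bar A .
\]

Let $T_l$ be the first time at which $G_t\ge x'_l\bar A$, with $T_0=0$. Then $T_l\le t_l$, so $[S]_{T_l}\le u_lV$. For $T_{l-1}<t\le T_l$, the stake $g_{ijk}(G^*_{t-1})$ equals $b\lambda'_l$. Since $\log(1+z)\ge z-z^2/(2(1-\delta))$ for $|z|\le\delta$,
\begin{align*}
\log L^{ijk}_{T_p}&\ge b\sum_l\lambda'_l(G_{T_l}-G_{T_{l-1}})-\frac{b^2}{2(1-\delta)}\sum_l\lambda_l'^2\big([S]_{T_l}-[S]_{T_{l-1}}\big)\\
&\ge j\sum_l\lambda'_l(x'_l-x'_{l-1})-\frac{b^2V}{2(1-\delta)}\sum_l\lambda_l'^2(u_l-u_{l-1}).
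\end{align*}
The second line follows by summation by parts, because $(\lambda'_l)$ is nonincreasing. By \eqref{eq:approx}, it is at least $(\cE-\epsilon/2)A^2/V$. Finally, $i$ is fixed, so for $C$ large
\[
\log\frac1{\omega_i\omega_j}\le\frac{\epsilon A^2}{2V},\qquad \log\frac1{\omega_k}\le(1+\epsilon)\log\log A .
\]
We conclude with $W_{T_p}\ge\omega_i\omega_j\omega_kL^{ijk}_{T_p}$ and $T_p\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Put $R:=\e^\Delta$ and choose $r$ with $8R\e^{-r}\le\delta$. Take $j_0$, $x_j$, $u_j$ and $\lambda_j$ from Assumption~\ref{ass:noise}, and write $\phi_j:=\phi(\lambda_j)$. Let $\bar\tau$ be the minimum of $\tau$ and a fixed integer. Then
\begin{equation}\label{eq:start}
\EE[\bar\tau]\le n_0+K\varrho+\sum_{n\ge n_0}\PP\big(Z_{\bar\tau}\ge\sx(\log n)\big).
\end{equation}
We bound the contribution of $M$ to the last sum. The argument for $M'$ is identical.

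\emph{Step 1: climbing several levels quickly is unlikely.} For $j\ge j_0$, let $T_j:=\inf\{t:\norm{M_t}\ge x_j\}$, and let $D_j:=U_{T_j}-u_j$ on $\{T_j<\infty\}$. The increments of $M$ have norm at most $2$, so $\norm{M_{T_j}-M_{T_{j-1}}}\ge x_j-x_{j-1}-2$. Lemma~\ref{lem:cosh}, optional stopping and \eqref{eq:noise} give, on $\{T_{j-1}<\infty\}$,
\begin{equation}\label{eq:step}
\EE\big[\ind_{\{T_j<\infty\}}\e^{-\phi_j(D_j-D_{j-1})}\mid\cF_{T_{j-1}}\big]\le2\e^{-\Delta-\log4}=\frac1{2R}.
\end{equation}
For $j_0\le i<j$, let $E_{ij}:=\{T_j<\infty\text{ and }D_l\le0\text{ for }i<l\le j\}$. Since $(\phi_l)$ is nonincreasing, on $E_{ij}$ we have
\[
\sum_{l=i+1}^j\phi_l(D_l-D_{l-1})=\phi_jD_j+\sum_{l=i+1}^{j-1}(\phi_l-\phi_{l+1})D_l-\phi_{i+1}D_i\le-\phi_{i+1}D_i .
\]
Iterating \eqref{eq:step} therefore yields $\PP(E_{ij}\mid\cF_{T_i})\le\e^{-\phi_{i+1}D_i}(2R)^{i-j}$ on $\{T_i<\infty\}$.

\emph{Step 2: decomposition at the last slow level.} Split $\{T_j\le\bar\tau\}$ according to the largest $i\in(j_0,j]$ with $D_i>0$. If there is none, use Step~1 with $i=j_0$ and $D_{j_0}\ge-u_{j_0}$. The event $\{T_i\le\bar\tau,\ D_i>0\}$ belongs to $\cF_{T_i}$ and is contained in $\{U_{\bar\tau}>u_i\}$. Hence
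\[
\PP(T_j\le\bar\tau)\le\e^{\phi_{j_0+1}u_{j_0}}(2R)^{j_0-j}+\sum_{i=j_0+1}^j(2R)^{i-j}\,\PP(U_{\bar\tau}>u_i).
\]
Multiplying by $R^j$ and summing, we get
\begin{equation}\label{eq:sum}
\sum_{j\ge j_0}R^j\,\PP(T_j\le\bar\tau)\le C+2\sum_{i>j_0}R^i\,\PP(U_{\bar\tau}>u_i).
\end{equation}

\emph{Step 3: a large second moment creates exceptional times.} Let $n_1$ be such that $V_n=\sV(\log n)$ for $n\ge n_1$. If $U_{\bar\tau}>u_i$, every integer $n\in[\bar\tau\vee n_1,\e^rR^i]$ satisfies $U_n>V_n$ and is exceptional. Thus $\e^rR^i\le\bar\tau+N+n_1$. Since $R\ge2$, it follows that
\[
\sum_{i>j_0}R^i\ind_{\{U_{\bar\tau}>u_i\}}\le2\e^{-r}(\bar\tau+N+n_1).
\]

There are at most $R^{j+1}$ integers $n\in[R^j,R^{j+1})$, and each has $\sx(\log n)\ge x_j$. By \eqref{eq:sum} and Step~3, the contribution of $M$ to \eqref{eq:start} is at most $C+4R\e^{-r}(\EE[\bar\tau]+\varrho)$. Adding that of $M'$ gives
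\[
\EE[\bar\tau]\le n_0+K\varrho+C+\delta(\EE[\bar\tau]+\varrho).
\]
Rearrange, and remove the truncation by monotone convergence.
\end{proof}

\subsection{Proofs of Section~\ref{sec:explicit}}

\paragraph{A construction for polynomial budgets.}
Suppose that Assumption~\ref{ass:poly} holds. Let either $A_n=\sqrt{cV_n\log\log n}$ with $0<c<\infty$, in which case we put $\gamma:=\beta/2$, or $A_n=mn^\gamma$ with $\beta/2<\gamma<\beta$. In both cases $A_n=o(V_n)$ and $V_n=o(A_n^2)$. Fix $\epsilon\in(0,1)$, $\delta>0$ and an integer $J\ge1$. For $0\le i<J$, define a cell of times and a point by
\[
\mathcal C_i:=(n\e^{-(i+1)\delta},n\e^{-i\delta}],\qquad
(\bar u_i,\bar x_i):=\big((1+\epsilon)\e^{-\beta i\delta},\,(1-\epsilon)\e^{-\gamma(i+1)\delta}\big).
\]
The points lie on the concave curve $x=\chi u^{\gamma/\beta}$, where $\chi:=(1-\epsilon)(1+\epsilon)^{-\gamma/\beta}\e^{-\gamma\delta}$. Each nonempty set $I$ of indices therefore defines a concave profile. Denote its energy by $\cE(I)$.

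Let $\sV(s):=v\e^{\beta s}$ and $\sx(s):=\epsilon'\sqrt{\sV(s)\log s}$, with $\epsilon'>0$ so small that $\sx(\log n)\le\frac\epsilon2\e^{-\gamma J\delta}A_n$ for large $n$. Assumption~\ref{ass:noise} holds with $\Delta=1$ and $\lambda_j=\e^{-\beta j/2}$. Indeed,
\[
\lambda_j(x_j-x_{j-1})\ge(1-\e^{-\beta/2})\,\epsilon'\sqrt{v\log j}\to\infty,\qquad \phi(\lambda_j)u_j\le\lambda_j^2u_j=v\e^{\beta r}.
\]

Suppose that $n$ is large and $Z_n<\sx(\log n)$. By \eqref{eq:regular}, every regular $t\in\mathcal C_i$ satisfies $\norm{S_t}\ge\bar x_iA_n$ and $[S]_t\le\bar u_iV_n$. If each cell $\mathcal C_i$ with $i\in I$ contains a regular time, Theorem~\ref{thm:path} gives
\begin{equation}\label{eq:cells}
\max_{t\le n}\log W_t\ge(\cE(I)-o(1))\frac{A_n^2}{V_n}-(1+o(1))\log\log n .
\end{equation}
There are finitely many sets $I$, so the $o(1)$ terms can be taken deterministic and independent of $I$ and of the process.

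\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The negative statements are Proposition~\ref{prop:cost}. Let $c>0$ and $K>K^*(c)$. Decreasing $m_n$ can only decrease $N$, and $K^*$ is continuous on $(0,+\infty]$. We may thus assume that $c<\infty$ and $A_n=\sqrt{cV_n\log\log n}$.

Choose $K^*(c)<K_1<K_2<K$, so that $\frac c2(1+\frac\beta4\log K_1)>1$. In the construction above, take $\delta=(\log K_1)/p$, with the integer $p$ so large and $\epsilon$ so small that
\begin{equation}\label{eq:theta}
\frac{c\chi^2}2\big(1+p\tanh(\beta\delta/4)\big)>1 .
\end{equation}
Then take $J$ with $\e^{-J\delta}<1/K_1-1/K_2$.

Any $p$ cells have total length at most $n(1-1/K_1)$. If at most $p$ cells contain a regular time, then for large $n$
\[
N\ge n/K_1-p-n\e^{-J\delta}\ge n/K_2 .
\]
Outside $B_n:=\{N\ge n/K_2\}$, there is therefore a set $I$ of $p+1$ cells that each contain a regular time. Let $u_1<\dots<u_{p+1}$ be the corresponding values of $\bar u_i$. Since $u_l/u_{l-1}\ge\e^{\beta\delta}$,
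\[
\cE(I)=\frac{\chi^2}2\Big(1+\sum_{l=2}^{p+1}\frac{\sqrt{u_l}-\sqrt{u_{l-1}}}{\sqrt{u_l}+\sqrt{u_{l-1}}}\Big)\ge\frac{\chi^2}2\big(1+p\tanh(\beta\delta/4)\big).
\]
By \eqref{eq:theta}, the right side of \eqref{eq:cells} tends to infinity. Hence $\{\tau_\alpha>n\}\subset B_n\cup\{Z_n\ge\sx(\log n)\}$ for all $n$ beyond a deterministic $n_0$. As $\sum_{n\ge1}\PP(B_n)\le K_2\varrho$ and $K_2<K$, Theorem~\ref{thm:mean} shows that $\tau_\alpha$ has slope $K$.
\end{proof}

\paragraph{A criterion at a single time.}
Suppose that $A_n\to\infty$ and $A_n^2/(V_n\log\log A_n)\to\infty$, and fix $\epsilon\in(0,1)$. Then, for all $n$ beyond a deterministic $n_0$,
\begin{equation}\label{eq:single}
n\text{ regular and }\norm{M_n}\vee|M'_n|<(1-\epsilon)A_n\quad\Longrightarrow\quad\tau_\alpha\le n .
\end{equation}
This follows from \eqref{eq:regular} and Theorem~\ref{thm:path}, applied with the one-point profile $(1,\epsilon)$, $A=A_n$ and $V=V_n+A_n^{3/2}$.

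\begin{proof}[Proof of Theorem~\ref{thm:slow}]
\emph{Assertion 1.} For a large integer $t_0$, set
\begin{equation}\label{eq:init}
a_t:=\frac{A_{t_0}}{t_0},\qquad w_t:=\frac{V_{t_0}}{4t_0}\qquad\text{for }t\le t_0,
\end{equation}
and set $a_t:=A_t-A_{t-1}$ and $w_t:=V_t-V_{t-1}$ for $t>t_0$. The hypotheses imply that $\sA'(s)$ and $\sV'(s)$ are $\e^{o(s)}$. These increments are therefore $t^{-1+o(1)}$, and $A_t+V_t\le t^{o(1)}$. For $t_0$ large, we obtain
\begin{equation}\label{eq:excess}
a_t+w_t\le1\ \text{ for all }t,\qquad\sum_{t\ge1}a_t(a_t+w_t)\le V_{t_0}/4 .
\end{equation}
By Jensen's inequality, for $t>t_0$,
\[
w_th(a_t/w_t)\le\int_{\log(t-1)}^{\log t}\iota(s)\,ds\le\log\frac t{t-1}.
\]
So Proposition~\ref{prop:tail} applies, with $I_n\le\log n+O(1)$. Under $\QQ$, every $n\ge t_0$ is regular by \eqref{eq:excess}. Every test satisfies $\liminf n\QQ(\tau>n)>0$, and thus has infinite expectation.

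\emph{Assertion 2.} Put $z:=\sA'/\sV'$ and $\lambda:=\log(1+z)$. On a half-line, $\lambda$ is nonincreasing and bounded by some $\bar\lambda$. Direct computation and the inequality $h(z)\ge\frac z2\log(1+z)$ give
\[
\lambda\sA'-\phi(\lambda)\sV'=\iota,\qquad 0\le\phi(\lambda)\sV'\le\lambda\sA'\le2\iota .
\]
In particular $\sA'\ge\iota/\bar\lambda$, so $A_n\to\infty$. Choose $\epsilon>0$ with $(1-2\epsilon)\kappa>1$, and then $\Delta\ge1$ with $(1-2\epsilon)\kappa\Delta-2\bar\lambda>\Delta+\log4$. Take $\sx:=(1-\epsilon)\sA$ and $\lambda_j:=\lambda(j\Delta)$. For each fixed $r$, as $j\to\infty$, the left side of \eqref{eq:noise} equals
\[
\Delta\big((1-\epsilon)\lambda\sA'-\phi(\lambda)\sV'\big)(j\Delta)-2\lambda_j+o(1)\ \ge\ (1-2\epsilon)\kappa\Delta-2\bar\lambda+o(1).
\]
So Assumption~\ref{ass:noise} holds. By \eqref{eq:single}, Theorem~\ref{thm:mean} applies with $B_n=\{n\text{ is exceptional}\}$ and $K=1$.
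\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
Rows 2--4 satisfy the regularity, monotonicity and growth conditions of Theorem~\ref{thm:slow}, so we only compute $\iota$. In row~2, $\iota=vh(c/v)$. In rows~3 and~4, $\sA'/\sV'$ eventually decreases to zero, so $\iota\sim\sA'^2/(2\sV')$. This ratio equals $c(1+\beta)^2/(8\beta)$ in row~3 and tends to $c\beta/8$ in row~4. The critical value of row~3 is covered because $h(z)\le z^2/2$. Row~1 needs a separate argument.

\emph{Row 1 with $c(1-\beta)>1$.} Choose $\epsilon>0$ with $(1-\epsilon)c(1-\beta)>1$. By \eqref{eq:single} and Lemma~\ref{lem:cosh}, for $n\ge n_0$,
\[
\PP(\tau_\alpha>n)\le\PP(n\text{ is exceptional})+4\exp\big(-V_nh((1-\epsilon)A_n/V_n)\big).
\]
Since $V_nh((1-\epsilon)A_n/V_n)\sim(1-\epsilon)c(1-\beta)\log n$, the last term is summable. Hence $\EE[\tau_\alpha]\le\varrho+C$.

\emph{Row 1 with $c(1-\beta)\le1$.} Starting from a large integer $t_0$, define
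\[
t_k:=\big\lceil\exp((\log t_{k-1})^2)\big\rceil,\qquad z_k:=(\log t_k)^{1-\beta}\ge3,\qquad k\ge1 .
\]
Then $2\log\log t_{k-1}\le\log\log t_k\le3\log\log t_{k-1}$. Use \eqref{eq:init} for $t\le t_0$. For $t_{k-1}<t\le t_k$, set $a_t:=A_t-A_{t-1}$ and $w_t:=a_t/z_k$. Since $w_t\le a_t=O(1/t)$ for $t>t_0$, the bounds \eqref{eq:excess} hold for $t_0$ large. The ratio $A_t/V_t$ is eventually increasing and equals $cz_k/(v\log\log t_k)$ at $t_k$. For $t_0$ large and $n\ge t_0$, it follows that
\[
\sum_{t_0<t\le n}w_t\le\sum_{k\ge1}\frac{A_{n\wedge t_k}}{z_k}\le V_n\sum_{k\ge1}\frac{c}{v\log\log t_k}\le\frac{cV_n}{v\log\log t_0}\le\frac{V_n}2 .
\]

As $h(z)\le z\log z$ for $z\ge3$, we have $w_th(a_t/w_t)\le a_t\log z_k\le3a_t\log\log t$ on the $k$th block, and this tends to zero. So Proposition~\ref{prop:tail} applies, and every $n\ge t_0$ is regular under $\QQ$. Moreover,
\[
I_{t_k}\le I_{t_0}+A_{t_k}\log z_k=I_{t_0}+c(1-\beta)\log t_k\le I_{t_0}+\log t_k .
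\]
Every test thus satisfies $\liminf_kt_k\QQ(\tau>t_k)>0$, which is incompatible with a finite expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
\emph{Assertion 1.} Fix $\Gamma'\in(0,\Gamma)$, and use the construction for polynomial budgets with $I=\{0,\dots,J-1\}$. As its parameters satisfy $\epsilon,\delta\to0$ and $J\delta\to\infty$,
\[
\cE(I)\to\frac12\int_0^1\Big(\frac\gamma\beta u^{\gamma/\beta-1}\Big)^2du=\frac{\gamma^2}{2\beta(2\gamma-\beta)} .
\]
Fix them so that $m^2\cE(I)/v>\Gamma'$. There is $K$ such that, for large $n$, each cell contains at least $n/K$ integers. Outside $B_n:=\{N\ge n/K\}$, every cell then contains a regular time. If also $Z_n<\sx(\log n)$, inequality \eqref{eq:cells} gives $\max_{t\le n}\log W_t\ge\Gamma'n^{2\gamma-\beta}$ for all $n\ge n_1$, where $n_1$ does not depend on $\alpha$. Apply Theorem~\ref{thm:mean} with
\[
n_0=n_1\vee\big\lceil(\log(1/\alpha)/\Gamma')^{1/(2\gamma-\beta)}\big\rceil .
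\]
Its constant does not depend on $n_0$. The assertion follows by taking $\Gamma'$ close to $\Gamma$ and the parameter $\delta$ of that theorem small.

\emph{Assertion 2.} Let $\sigma_t$ and $\PP_1$ be as in the proof of Proposition~\ref{prop:cost}. Under $\QQ$, let the $X_t=\pm\sigma_t$ be independent with means $\xi_t\sigma_t$, where
\[
\xi_t:=\frac{A_{t_0}}{\sum_{s\le t_0}\sigma_s}\quad(t\le t_0),\qquad\xi_t:=\frac{A_t-A_{t-1}}{\sigma_t}\quad(t>t_0).
\]
Since $\gamma<(1+\beta)/2$, we have $\xi_t\to0$, and $\sup_t\xi_t\le1/2$ for $t_0$ large. Every $n\ge t_0$ is regular, and $\frac12\sum_{t\le n}\xi_t^2\sim\Gamma n^{2\gamma-\beta}$.

Let $\ell_n$ be the log-likelihood ratio of $\QQ$ against $\PP_1$ up to time $n$. By \eqref{eq:sign}, $\ell_n/(\Gamma n^{2\gamma-\beta})\to1$ in $\QQ$-probability. For $\epsilon\in(0,1)$, take $n=\lfloor(1-\epsilon)n_\alpha\rfloor$ and $y=(1-\epsilon/2)^{2\gamma-\beta}\log(1/\alpha)$. Then
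\[
\QQ(\tau'_\alpha\le n)\le\QQ(\ell_n>y)+\alpha\e^y\to0\qquad\text{as }\alpha\to0 .
\]
Hence $\liminf_{\alpha\to0}\EE_\QQ[\tau'_\alpha]/n_\alpha\ge1-\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\end{document}
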